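# On finite perturbations and the distance to nongenericity of the total least squares problem with linear equality constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first order expansion of Liu and Jia describes the total least squares problem with linear equality constraint (TLSE) under infinitesimal perturbations. We treat perturbations of finite size. The problem is assumed generic, the constraints may be perturbed, and perturbations are measured in the Frobenius norm with arbitrary row weights. For one right-hand side, the condition number $\kappa_1$ and one further explicit coefficient $\kappa_2$ determine the distance $\epsilon_*$ to nongenericity within a factor of five. For every linear function of the solution and every level $\epsilon<\epsilon_*$, the worst-case error lies between $1/11$ and $350(1-\epsilon/\epsilon_*)^{-2}$ times the corresponding $\kappa_1\epsilon+\kappa_2\epsilon^2$. An explicit quadratic model gives this error with relative accuracy $O(\epsilon/\epsilon_*)$ as $\epsilon/\epsilon_*\to0$, uniformly in the data. The first order estimate alone can be too small by an arbitrarily large factor in the same regime. For several right-hand sides, we estimate the distance, and the error within an explicit radius, up to factors that depend only on the spectral norm of the solution.

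## 1 Introduction

Total least squares (TLS) fits an overdetermined system $Ax\approx b$ in which both $A\in\mathbb R^{q\times n}$ and $b\in\mathbb R^q$ contain errors [9]. If the parameters must also satisfy $p<n$ linear relations, one obtains the TLSE problem

$$\min_{A',b',x}\|[A'\ \ b']-[A\ \ b]\|_F\quad\text{subject to}\quad A'x=b',\quad Cx=d. \tag{1.1}$$

Dowling et al. [5] solved it by a QR factorization and a singular value decomposition (SVD). Liu et al. [14] gave a genericity condition under which the solution is unique.

Condition numbers of the TLS problem are well understood; see [2, 10]. For a generic TLSE problem with data $L=[C;A]$ and $h=[d;b]$, Liu and Jia [12, Theorem 3.4] found the matrix $K_{L,h}$ in

$$\Delta x=K_{L,h}\,\mathrm{vec}([\Delta L\ \ \Delta h])+O(\|[\Delta L\ \ \Delta h]\|_F^2), \tag{1.2}$$

and derived normwise, mixed and componentwise condition numbers from it. Liu, Jia and Wei [13] extended (1.2) to several right-hand sides. Samar [15] considered linear functions of the solution and structured perturbations. Liu, Chen and Zhang [11] refined the forward error estimates for blocks of data with errors of different magnitudes. Without constraints, upper bounds for finite perturbations are classical [7, 9].

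The expansion (1.2) does not say how large a perturbation the problem can tolerate, or when the remainder is negligible. For many problems the distance to ill-posedness is comparable to the reciprocal of the condition number [4]. We show that this fails for TLSE, and we find the quantity that replaces it.

Let $\epsilon_*$ be the distance to nongenericity, and let $\omega(\epsilon)$ be the largest error in $x$ under perturbations of Frobenius norm at most $\epsilon$. Let $\kappa_1$ be the absolute condition number and $\rho=(1+\|x\|_2^2)^{1/2}$. We give a Kronecker-product-free coefficient $\kappa_2$ such that every generic problem (1.1) satisfies

$$\frac1{5\chi}<\epsilon_*\le\frac5\chi,\qquad \chi=\max\Big\{\frac{\kappa_1}\rho,\sqrt{\frac{2\kappa_2}\rho}\Big\},$$

and

$$\frac{\kappa_1\epsilon+\kappa_2\epsilon^2}{11}\le\omega(\epsilon)\le\frac{350\,(\kappa_1\epsilon+\kappa_2\epsilon^2)}{(1-\epsilon/\epsilon_*)^2}\qquad(0<\epsilon<\epsilon_*).$$

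For $\chi\epsilon\le1/5$ we also replace (1.2) by an expansion with one quadratic term and a remainder of at most $21\chi\epsilon(\kappa_1\epsilon+\kappa_2\epsilon^2)$. These results allow arbitrary row weights, and the error bounds hold for every linear function of $x$. We do not treat the separate weights on $L$ and $h$ that [12] allows in its condition numbers. To our knowledge, no two-sided estimates of $\epsilon_*$ or $\omega(\epsilon)$ have been given for perturbed constraints.

We work with an augmented system, as is customary for constrained least squares [6] and constrained eigenvalue problems [8], and we do not use the weighting limit of [12, 13]. The upper bounds come from an exact nonlinear equation for the perturbed eigenvector, in the manner of Stewart [16]. The lower bounds adapt two known ideas. One is that a multiple eigenvalue appears when components of a pseudospectrum meet [1]. The other is to construct a perturbation from prescribed solution and residual vectors, as in backward error analysis [17].

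Section 2 solves the augmented system. Section 3 proves the expansion, and Section 4 proves the two-sided estimates. Section 5 treats several right-hand sides. Sections 6 and 7 contain examples and concluding remarks.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $M^\dagger$ for the Moore–Penrose inverse, $[M;N]$ for vertical stacking, and $e_j$ for a coordinate vector. Hats mark quantities of a perturbed problem.

## 2 Preliminaries

In this section, Lemma 4.1 and Section 5 there are $k\ge1$ right-hand sides. Elsewhere $k=1$. Let $\widetilde C$ and $\widetilde A$ be $C$ and $A$ with their right-hand sides appended, and put

$$\widetilde L=[\widetilde C;\widetilde A]\in\mathbb R^{m\times(n+k)},\qquad m=p+q,\qquad 0\le p<n.$$

Suppose that $\widetilde C$ has full row rank. The *eigenvalues* $\lambda_1\le\dots\le\lambda_{n+k-p}$ and orthonormal *eigenvectors* $z_i$ of the problem are those of the quadratic form $\|\widetilde Av\|^2$ on $\ker\widetilde C$. The QR-SVD method computes them. The eigenvalues depend continuously on $\widetilde L$ while $\widetilde C$ keeps full row rank.

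We call the problem *separated* if $\widetilde C$ has full row rank and $\lambda_k<\lambda_{k+1}$. It is *generic* if, in addition, the last $k$ rows of $Z=[z_1\ \cdots\ z_k]$ form a nonsingular matrix. The solution $X$ is then determined by $\operatorname{range}[X;-I_k]=\operatorname{range}Z$ [13, Theorem 2.1].

For $k=1$, genericity means that $\widetilde C$ has full row rank and no eigenvector for $\lambda_1$ has last entry zero. This is equivalent to the hypothesis of [12]: $C$ has full row rank and $\|Av\|^2>\lambda_1$ for all unit vectors $v\in\ker C$.

Fix a nonzero weight matrix $W$ with $m$ rows. We consider the perturbed data $\widetilde L+WE$ and define

$$\epsilon_*=\inf\{\|E\|_F:\ \widetilde L+WE\text{ is not generic}\}.$$

The generic problems form an open set. Hence all perturbations with $\|E\|_F\le\epsilon$ preserve genericity if and only if $\epsilon<\epsilon_*$. The choice $W=I$ gives the usual Frobenius norm. A diagonal $W$ gives each row its own error level, which may be zero.

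Put $J=\operatorname{diag}(0_p,I_q)$ and

$$Y_0=[\widetilde C^\dagger\ \ 0],\qquad Y_1=[-\widetilde A\widetilde C^\dagger\ \ I_q],\qquad t_i=Y_1^T\widetilde Az_i,\qquad \mathcal M(\nu)=\begin{bmatrix}-J&\widetilde L\\ \widetilde L^T&-\nu I\end{bmatrix},$$

where $Y_0$ and $Y_1$ both have $m$ columns.

**Lemma 2.1.** *Let $\widetilde C$ have full row rank. Then $\mathcal M(\nu)[r;v]=[a;c]$ if and only if, with $\alpha_i=z_i^Tv$,*

$$v=Y_0a+\sum_i\alpha_iz_i,\qquad (\lambda_i-\nu)\alpha_i=z_i^Tc+t_i^Ta\quad\text{for all }i,$$

$$r=-(Y_1^TY_1-\nu Y_0^TY_0)a+Y_0^Tc+\sum_i\alpha_it_i .$$

*Proof.* Write $r=[r_C;r_A]$. The first block row is equivalent to the formula for $v$ together with $r_A=\sum_i\alpha_i\widetilde Az_i-Y_1a$. The second block row is equivalent to its products with all $z_i^T$ and with $(\widetilde C^\dagger)^T$. The former are the equations for $\alpha_i$. The latter is equivalent to $r=Y_1^Tr_A+Y_0^T(c+\nu v)$, which gives the formula for $r$. ∎

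Thus $v\ne0$ is an eigenvector for $\nu$ exactly when $\mathcal M(\nu)[r;v]=0$ for some $r$. In that case $r=Y_1^T\widetilde Av$, and we call $r$ the *multiplier* of $v$. If $\nu$ is not an eigenvalue, then $\mathcal M(\nu)$ is nonsingular and

$$\mathcal R_\nu:=\operatorname{diag}(W,I)^T\mathcal M(\nu)^{-1}\operatorname{diag}(W,I)=\begin{bmatrix}-S_\nu&F_\nu^T\\F_\nu&G_\nu\end{bmatrix},$$

where

$$\begin{gathered}G_\nu=\sum_i\frac{z_iz_i^T}{\lambda_i-\nu},\qquad F_\nu=\Big(Y_0+\sum_i\frac{z_it_i^T}{\lambda_i-\nu}\Big)W,\\ S_\nu=W^T\Big(Y_1^TY_1-\nu Y_0^TY_0-\sum_i\frac{t_it_i^T}{\lambda_i-\nu}\Big)W.\end{gathered}\tag{2.1}$$

## 3 Finite perturbation expansion of the TLSE solution

Let $k=1$ and let the problem be generic. Define $G,F,S$ by (2.1) **with $\nu=\lambda_1$ and with the terms $i=1$ omitted**. Put

$$\rho=\sqrt{1+\|x\|^2},\quad z=z_1=[x;-1]/\rho,\quad t=W^Tt_1,\quad B=[I_n\ \ x],\quad e=-\rho e_{n+1},$$

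$$\psi(\epsilon)=\epsilon\|t\|+\tfrac12\epsilon^2\|S\|.$$

Then $Gz=0$, $F^Tz=0$, $Bz=0$ and $e^Tz=1$. Expanding the square gives

$$\|Bw\|^2=\|w\|^2+(e^Tw)^2\qquad(w\perp z). \tag{3.1}$$

The first lemma describes the perturbed eigenvectors exactly.

**Lemma 3.1.** *Given $E,\mu,\hat z,\hat t$, put $c=\mu\hat z-E^T\hat t$. There is an $r$ with $W^Tr=\hat t$ and $\widehat{\mathcal M}(\lambda_1+\mu)[r;\hat z]=0$ if and only if*

$$\hat z=(z^T\hat z)z-FE\hat z+Gc,\qquad \hat t=(z^T\hat z)t+SE\hat z+F^Tc,\qquad z^Tc=t^TE\hat z. \tag{3.2}$$

*Proof.* When $W^Tr=\hat t$, the perturbed system reads $\mathcal M(\lambda_1)[r;\hat z]=[-WE\hat z;c]$. Apply Lemma 2.1. Its equation for $i=1$ is the last relation in (3.2), and eliminating $\alpha_i$ for $i\ge2$ gives the other two. For the converse, define $r$ by the formula in Lemma 2.1. The second relation in (3.2) then says that $W^Tr=\hat t$. ∎

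**Lemma 3.2.** *If $\|E\|_F\le\epsilon$ and the perturbed $\widetilde C$ has full row rank, then $|\hat\lambda_1-\lambda_1|\le2\psi(\epsilon)$.*

*Proof.* A unit vector $v$ in the perturbed null space satisfies $v=-Y_0WEv+\sum_i\alpha_iz_i$ with $\alpha_i=z_i^Tv$. Its perturbed residual is $Y_1WEv+\sum_i\alpha_i\widetilde Az_i$. Completing squares shows that the squared norm of this residual, minus $\lambda_1\|v\|^2$, equals

$$2\alpha_1t^TEv+(Ev)^TSEv+\sum_{i\ge2}(\lambda_i-\lambda_1)\Big(\alpha_i+\frac{t_i^TWEv}{\lambda_i-\lambda_1}\Big)^2.$$

The first two terms together have modulus at most $2\psi(\epsilon)$. The sum is nonnegative. It vanishes for some such $v$, because this imposes $n-p$ linear conditions on a space of dimension $n-p+1$. Minimizing over $v$ proves the claim. ∎

**Definition 3.3.** For a matrix $P$ with $n$ columns, let

$$\kappa_1(P)=\rho\,\big\|[\,PBF\ \ \ \|t\|PBG\,]\big\|,\qquad \kappa_2(P)=\tfrac12\rho\,\|PBG\|\,\|S\|,$$

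$$\Phi_P(\epsilon)=\kappa_1(P)\epsilon+\kappa_2(P)\epsilon^2,\qquad \chi=\max\Big\{\frac{\kappa_1(I)}\rho,\sqrt{\frac{2\kappa_2(I)}\rho}\Big\}.$$

The *quadratic model* of the error $\Delta x=\hat x-x$ is

$$Q(E)=-\rho B\big(FEz+GE^Tt+GE^TSEz\big).$$

For $\epsilon<\epsilon_*$, the worst-case error and its model value are

$$\omega_P(\epsilon)=\max_{\|E\|_F\le\epsilon}\|P\Delta x\|,\qquad \Omega_P(\epsilon)=\max_{\|E\|_F\le\epsilon}\|PQ(E)\|.$$

We have $\chi>0$. Otherwise $F$, $t$ and $S$ would vanish, which forces $Y_0W=0$ and $Y_1W=0$, hence $W=0$.

The matrices $Ezz^T$ and $E(I-zz^T)$ are orthogonal parts of $E$ that can be chosen independently. Therefore the linear part of $PQ$ has norm exactly $\kappa_1(P)$, and the quadratic part has norm at most $\kappa_2(P)$ on the unit ball. The latter bound is attained at $E=u(z+v)^T/\sqrt2$. Here $u$ is a dominant unit eigenvector of $S$, and $v\perp z$ is a dominant right singular vector of $PBG$. Comparing $E$ with $-E$ gives

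$$\tfrac12\Phi_P(\epsilon)\le\max\{\kappa_1(P)\epsilon,\kappa_2(P)\epsilon^2\}\le\Omega_P(\epsilon)\le\Phi_P(\epsilon). \tag{3.3}$$

We will also use the following estimate, which is obtained by splitting $v_2$ into two parts. If $\|v_1\|\le\beta_1$ and $\|v_2\|\le\beta_2\|t\|+\frac12\beta_3\|S\|$ with all $\beta_i\ge0$, then

$$\rho\|PB(Fv_1+Gv_2)\|\le\kappa_1(P)\sqrt{\beta_1^2+\beta_2^2}+\kappa_2(P)\beta_3. \tag{3.4}$$

**Theorem 3.4.** *Let (1.1) be generic, and let $\|E\|_F\le\epsilon$ with $\eta:=\chi\epsilon\le1/5$. Then $\widetilde L+WE$ is generic, and for every $P$,*

$$\|P\Delta x\|\le4\Phi_P(\epsilon),\qquad \|P(\Delta x-Q(E))\|\le21\eta\,\Phi_P(\epsilon).$$

*In particular, $|\omega_P(\epsilon)-\Omega_P(\epsilon)|\le42\eta\,\Omega_P(\epsilon)$.*

*Proof.* Write $\psi=\psi(\epsilon)$. The range of $Y_0$ is orthogonal to every $z_i$, so (3.1) gives $\epsilon\|Y_0W\|\le\epsilon\|F\|\le\eta$. The perturbed constraint matrix $\widetilde C(I+Y_0WE)$ therefore has full row rank.

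*Step 1: an a priori estimate.* Let $\hat z=z+w$ be any perturbed eigenvector with $w\perp z$ and $\theta:=\|Bw\|\le1/2$. Let $\mu$ and $\hat t$ be as in Lemma 3.1. The last relation in (3.2) gives $c=c_0+(t^TE\hat z)z$, where

$$c_0=(t^TE\hat z)w-g,\qquad g=(I-\hat zz^T)E^T\hat t.$$

Hence

$$w=-FE\hat z+Gc_0,\qquad \hat t=t+SE\hat z+F^Tc_0. \tag{3.5}$$

Put $\epsilon_1=\|E\hat z\|/\|\hat z\|$ and $\epsilon_2=(\epsilon^2-\epsilon_1^2)^{1/2}$. The projector $I-\hat zz^T$ annihilates $\hat z$ and has norm $\|\hat z\|\le1.12$. Thus

$$\|g\|\le1.12\epsilon_2\|\hat t\|,\qquad \|c_0\|\le0.56\epsilon_1\|t\|+\|g\|.$$

The second equation in (3.5) yields

$$\|\hat t\|\le1.112\|t\|+1.12\epsilon_1\|S\|+0.224\|\hat t\|,$$

so $\|\hat t\|\le1.45(\|t\|+\epsilon_1\|S\|)$. Since $\epsilon_1\epsilon_2\le\epsilon^2/2$ and $0.56^2+1.63^2<1.73^2$, we obtain

$$\|g\|\le1.63\big(\epsilon_2\|t\|+\tfrac12\epsilon^2\|S\|\big),\qquad\|c_0\|\le1.73\psi. \tag{3.6}$$

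Apply (3.4) with $P=I$ to $FE\hat z+Gg$. The first equation in (3.5) gives $\theta\le1.63(\eta+\eta^2/2)+1.12\eta\theta$. Therefore

$$\theta\le2.32\eta\le0.464. \tag{3.7}$$

*Step 2: genericity.* Consider the perturbations $\sigma E$ with $0\le\sigma\le1$. By (3.7), the even function $2\|Bv\|-|z^Tv|$ vanishes at no unit eigenvector of any of these problems. The lines in an eigenspace form a connected set, so for each $\sigma$ this function has one sign on the eigenspace of the smallest eigenvalue.

The two sets of parameters $\sigma$ defined by this sign are closed, because a limit of minimizing unit vectors is again minimizing. The sign is negative at $\sigma=0$, hence also at $\sigma=1$. Every eigenvector for $\hat\lambda_1$ is thus a multiple of some $z+w$ with $w\perp z$ and $\|Bw\|<1/2$. By (3.1), $e^T(z+w)>1/2$, so its last entry is nonzero. The perturbed problem is generic.

*Step 3: the remainder.* For this eigenvector, $(1+e^Tw)\Delta x=\rho Bw$. By (3.4)–(3.7),

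$$\|P\Delta x\|\le\frac{\sqrt{1.12^2+1.73^2}}{0.536}\,\Phi_P(\epsilon)\le3.87\,\Phi_P(\epsilon).$$

Since $Gc_0=G(\mu w-E^T\hat t)$, equations (3.5) give

$$\Delta x-Q(E)=\rho B\big[-FEw+G(\mu w-E^TSEw-E^TF^Tc_0)\big]-(e^Tw)\Delta x.$$

We have $\|Ew\|\le2.32\eta\epsilon$, and Lemma 3.2 gives $|\mu|\le2\psi$. The vector multiplied by $G$ therefore has norm at most $(4.64+4.64+1.73)\eta\psi=11.01\eta\psi$. By (3.4),

$$\|P(\Delta x-Q(E))\|\le\big(\sqrt{2.32^2+11.01^2}+2.32\cdot3.87\big)\eta\,\Phi_P(\epsilon)\le21\eta\,\Phi_P(\epsilon).$$

The last assertion follows from (3.3). ∎

**Remark 1.** For $W=I$, uniqueness of the derivative shows that the linear part of $Q(E)$ is $K_{L,h}\mathrm{vec}(E)$. Theorem 3.4 thus contains (1.2), and $\kappa_1(I)=\|K_{L,h}\|$. The model $Q$ is not the full second order Taylor polynomial. The theorem shows that the omitted terms are uniformly small compared with $\Phi_P$.

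**Remark 2.** When $P$ is a row vector, $\Omega_P$ can be found by a one-dimensional minimization. Put $a=\rho F^TB^TP^T$ and $\gamma=\rho\|GB^TP^T\|$. Then $\Omega_P(\epsilon)$ is the maximum of $a^Tu_1+\gamma t^Tu_2-\gamma u_2^TSu_1$ subject to $\|u_1\|^2+\|u_2\|^2\le\epsilon^2$. Maximizing a quadratic function over a ball has no Lagrangian duality gap [3, Appendix B]. In the variables $(u_1\pm u_2)/\sqrt2$ this gives

$$\Omega_P(\epsilon)=\inf_{\nu>\gamma\|S\|}\Big\{\frac{\nu\epsilon^2}2+\frac14\sum_\pm(a\pm\gamma t)^T(\nu I\pm\gamma S)^{-1}(a\pm\gamma t)\Big\}.$$

## 4 Distance to nongenericity and two-sided error bounds

The lower bounds use perturbations of rank one. The first lemma shows that a problem which stays separated under such perturbations cannot be very sensitive.

**Lemma 4.1.** *Let $k\ge1$ and $\|u\|=1$. Suppose that $\widetilde L_y=\widetilde L+Wuy^T$ is separated for all $\|y\|\le1$, and denote its eigenvalues by $\lambda_i(y)$.*

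*(i) There is a $\nu$ with $\lambda_k(y)<\nu<\lambda_{k+1}(y)$ for all $\|y\|\le1$.*

*(ii) At $\nu_0=(\lambda_k+\lambda_{k+1})/2$ we have $\|F_{\nu_0}u\|^2\le8$ and $\|G_{\nu_0}\|\,|u^TS_{\nu_0}u|\le4$.*

*(iii) If $k=1$ and $\widetilde L$ is generic, then $\|Fu\|$, $\|G\|\,|t^Tu|$ and $\|G\|\,|u^TSu|$ are all less than $1$.*

*Proof.* (i) Take $y,y'$ in the unit ball. In the span of the first $k+1$ eigenvectors of $\widetilde L_{y'}$, choose a unit vector $v$ orthogonal to $y-y'$ and to the first $k-1$ eigenvectors of $\widetilde L_y$. Then $\widetilde L_yv=\widetilde L_{y'}v$, so $v$ satisfies both sets of constraints and

$$\lambda_k(y)\le\|\widetilde L_yv\|^2\le\lambda_{k+1}(y').$$

Suppose that both ends equal some $\lambda$. Then $v$ is an eigenvector for $\lambda$ of both problems, with multipliers $r,r'$ satisfying $Jr=Jr'=\widetilde L_yv$. Let $y''$ lie on the segment from $y$ to $y'$. Both $\widetilde L_{y''}^Tr-\lambda v$ and $\widetilde L_{y''}^Tr'-\lambda v$ are multiples of $y-y'$. If they differ, some affine combination of $r$ and $r'$ is a multiplier of $v$ at $y''$. If they agree, the full row rank of the constraints gives $r=r'$, and $r$ is a multiplier at $y''$ by linearity.

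So $\lambda$ is an eigenvalue along the whole segment. The segment is then covered by the disjoint, nonempty closed sets $\{\lambda_k\ge\lambda\}$ and $\{\lambda_{k+1}\le\lambda\}$, which is impossible. Hence $\lambda_k(y)<\lambda_{k+1}(y')$, and compactness gives (i).

(ii) and (iii). Put $\gamma=\lambda_{k+1}-\lambda_k$, $\tau_i=t_i^TWu$, and

$$f_+=Y_0Wu+\sum_{i>k}\frac{\tau_iz_i}{\lambda_i-\lambda_k},\qquad f_-=\sum_{i\le k}\frac{\tau_iz_i}{\lambda_i-\lambda_{k+1}}.$$

For any $\nu\in(\lambda_k,\lambda_{k+1})$, split $G_\nu=G_+-G_-$ into its positive and negative parts, and set

$$\delta_+=\nu-\lambda_k,\quad\delta_-=\lambda_{k+1}-\nu,\quad g_\pm=(I+\delta_\pm G_\pm)f_\pm,\quad\varphi_\pm=f_\pm^Tg_\pm,\quad s_\nu=u^TS_\nu u.$$

Then $F_\nu u=g_++g_-$ is an orthogonal sum, and $\|f_\pm\|^2\le\varphi_\pm\le\|g_\pm\|^2$. A termwise computation from (2.1) gives

$$\begin{aligned}s_*&:=s_\nu+\delta_+\varphi_+-\delta_-\varphi_-\\&=\|Y_1Wu\|^2-\lambda_k\|Y_0Wu\|^2-\sum_{i>k}\frac{\tau_i^2}{\lambda_i-\lambda_k}-\sum_{i\le k}\frac{\tau_i^2}{\lambda_i-\lambda_{k+1}},\end{aligned}$$

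which does not depend on $\nu$.

Now take $\nu$ from (i). The determinant formula for a rank-two update gives

$$0\ne\frac{\det\widehat{\mathcal M}(\nu)}{\det\mathcal M(\nu)}=(1+y^TF_\nu u)^2+s_\nu\,y^TG_\nu y\qquad(\|y\|\le1).$$

If $y\ne0$ and $s_\nu y^TG_\nu y\le0$, this quadratic factors over the reals on the line through $y$. It has no zero in the unit ball, so for such $y$ of any length,

$$|y^TF_\nu u|+\sqrt{-s_\nu\,y^TG_\nu y}<\|y\|. \tag{4.1}$$

Suppose that $s_\nu\ge0$. Taking $y=g_-$ in (4.1) gives $\|g_-\|<1$. Next take

$$y=f_++\alpha z_k,\qquad\alpha^2=\delta_+f_+^TG_+f_++s_\nu/\delta_+,\qquad\alpha z_k^Tg_-\ge0.$$

Then $y^TG_\nu y=-s_\nu/\delta_+^2$, and the left side of (4.1) is at least $\varphi_++s_\nu/\delta_+=\|y\|^2$. Hence $\varphi_++s_\nu/\delta_+<1$. Both conclusions are trivial when the test vector is zero.

If $s_\nu<0$, exchange the subscripts $+$ and $-$, and use $z_{k+1}$ and $|s_\nu|$ in place of $z_k$ and $s_\nu$. This gives $\|g_+\|<1$ and $\varphi_-+|s_\nu|/\delta_-<1$. In both cases,

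$$\|f_\pm\|^2\le\varphi_\pm<1,\qquad-\delta_-<s_*<\delta_+. \tag{4.2}$$

For $k=1$ we have $Fu=f_+$, $\|G\|=1/\gamma$ and $\|f_-\|=|t^Tu|/\gamma$. Also $u^TSu=s_*-\delta_+\varphi_-$, which lies in $(-\gamma,\gamma)$. This proves (iii).

The bounds $\|f_\pm\|<1$ and $|s_*|<\gamma$ do not involve $\nu$. At $\nu_0$ we have $\|I+\delta_\pm G_\pm\|\le2$. Hence $\|F_{\nu_0}u\|^2\le8$ and $|s_{\nu_0}|\le2\gamma$. Since $\|G_{\nu_0}\|=2/\gamma$, this proves (ii). ∎

We return to $k=1$. The next lemma gives bounds in a prescribed direction.

**Lemma 4.2.** *Let $0<\epsilon<\epsilon_*$.*

*(i) Some $E$ with $\|E\|_F\le\epsilon/2$ gives $|\hat\lambda_1-\lambda_1|\ge\epsilon\|t\|/2$.*

*(ii) If $a^Tz=1$, and $a^T[\hat x;-1]\ne0$ whenever $\|E\|_F\le\epsilon$, then*

$$\epsilon\|F^Ta\|\le4,\qquad\epsilon\|t\|\,\|Ga\|\le2,\qquad\epsilon^2\|S\|\,\|Ga\|\le12.$$

*Proof.* Replacing $W$ by $\epsilon W$, we may assume $\epsilon=1$. Fix a unit vector $u$ and put $f=Fu$, $\tau=t^Tu$ and $s=u^TSu$. By Lemma 4.1, each of $\|f\|$, $|\tau|\|G\|$ and $|s|\|G\|$ is less than $1$.

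Consider the convex set of pairs $(\xi,v)\in\mathbb R\times z^\perp$ with

$$\xi^2+\|v\|^2\le1,\qquad\|v\|\le1-|\tau\xi|\,\|G\|.$$

On this set $N=(I-\tau\xi G)^{-1}$ is positive definite and $|f^TNv|<1$. Define

$$\tau_0=\tau(1-\xi^2f^TNf)+s\xi,\qquad\hat\tau=\frac{\tau_0}{1+f^TNv},$$

$$\hat z=z-N(\xi f+\hat\tau Gv),\qquad y=v+\frac{\xi-v^T\hat z}{\|\hat z\|^2}\,\hat z .$$

Then $z^T\hat z=1$, $y^T\hat z=\xi$, $y=v+(z^Ty)\hat z$ and $\|y\|^2\le\xi^2+\|v\|^2$. Put

$$E=uy^T,\qquad c=\tau\xi\hat z-\hat\tau v,\qquad\hat t=t+\xi Su+F^Tc,\qquad\mu=\tau\xi+\hat\tau z^Ty.$$

Using $N=I+\tau\xi NG$, we find $u^T\hat t=\tau_0-\hat\tau f^TNv=\hat\tau$. It follows that $c=\mu\hat z-E^T\hat t$, and the three relations (3.2) hold.

So $\hat z$ is a perturbed eigenvector for $\lambda_1+\mu$. This eigenvalue is continuous in $(\xi,v)$, equals $\lambda_1$ at the origin, and never equals the number $\nu$ of Lemma 4.1(i). It is therefore $\hat\lambda_1$.

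(i) Take $v=0$ and $|\xi|=1/2$, with $\tau\xi s\ge0$. Then $\|y\|\le1/2$, $\xi^2f^TNf\le1/2$, and

$$\mu=\tau\xi+\frac{\tau\xi(1-\xi^2f^TNf)+s\xi^2}{\|\hat z\|^2}.$$

No term has the sign opposite to $\tau\xi$, so $|\mu|\ge|\tau|/2$. Choose $u$ with $\tau=\|t\|$.

(ii) By continuity, $a^T\hat z>0$ on the whole parameter set. Put $\beta=1-\xi a^TNf$. The choice $v=0$ gives $\beta>0$. In general, $\tau_0v^TNGa<\beta(1+f^TNv)<2\beta$. Taking $v$ parallel to $\pm NGa$ yields

$$|\tau_0|\,\|v\|\,\|NGa\|\le2\beta. \tag{4.3}$$

With $\xi=0$ and $\|v\|=1$ this is $|\tau|\|Ga\|\le2$. From now on choose the sign of $\xi$ so that $\xi a^Tf\ge0$. Then $N=I+\tau\xi GN$ gives

$$0<\beta\le1-|\xi a^Tf|+2\xi^2\|N\|. \tag{4.4}$$

For $|\xi|=1/2$ we have $\|N\|\le2$, and hence $|a^Tf|\le4$.

It remains to show that $|s|\|Ga\|\le12$. This is clear if $|s|\le6|\tau|$. Otherwise take $|\xi|=3/5$ and $\|v\|=4/5$, which is allowed because $|\tau\xi|\|G\|\le1/10$. Then

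$$\|N\|\le\tfrac{10}9,\qquad\|NGa\|\ge\tfrac{10}{11}\|Ga\|,\qquad|\tau_0|\ge\tfrac35|s|-|\tau|\ge\tfrac{13}{30}|s|.$$

By (4.4), $\beta\le9/5$. So (4.3) gives $|s|\|Ga\|\le\frac{18}5\cdot\frac{30}{13}\cdot\frac54\cdot\frac{11}{10}<12$. Maximizing each of the three bounds over $u$ completes the proof. ∎

**Theorem 4.3.** *Every generic problem (1.1) satisfies*

$$\frac1{5\chi}<\epsilon_*\le\frac5\chi.$$

*Proof.* The lower bound is part of Theorem 3.4. Let $0<\epsilon<\epsilon_*$. Lemma 4.1(iii), applied to $\epsilon W$ and all $u$, bounds each of $\epsilon\|F\|$, $\epsilon\|t\|\|G\|$ and $\epsilon^2\|S\|\|G\|$ by $1$. Lemma 4.2(ii) applies to $a=e$. By (3.1),

$$\big(\epsilon\kappa_1(I)/\rho\big)^2\le1+1+4^2+2^2=22,\qquad2\epsilon^2\kappa_2(I)/\rho\le\sqrt{1+12^2}.$$

Hence $\chi\epsilon\le\sqrt{22}<5$. ∎

**Theorem 4.4.** *Let (1.1) be generic. For every $P$ and every $0<\epsilon<\epsilon_*$,*

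$$\frac{\Phi_P(\epsilon)}{11}\le\omega_P(\epsilon)\le\frac{350\,\Phi_P(\epsilon)}{(1-\epsilon/\epsilon_*)^2}.$$

*Proof.* For the lower bound, take $\omega>\omega_P(\epsilon)$ and a unit vector $\ell$, and put $a_\pm=e\pm\rho B^TP^T\ell/\omega$. Then $a_\pm^Tz=1$, and

$$a_\pm^T[\hat x;-1]=\rho\,(1\pm\ell^TP\Delta x/\omega)>0\qquad(\|E\|_F\le\epsilon).$$

The bounds of Lemma 4.2(ii) hold for $a_+$ and $a_-$, hence also for $(a_+-a_-)/2$. Maximizing over $\ell$ gives $\kappa_1(P)\epsilon\le\sqrt{20}\,\omega$ and $\kappa_2(P)\epsilon^2\le6\omega$. Since $\sqrt{20}+6<11$, the lower bound follows.

For the upper bound, put $\vartheta=1-\epsilon/\epsilon_*$ and fix $\|E\|_F\le\epsilon$. Form the quantities of Section 3 for the perturbed problem, so that $\hat z$ is now a unit vector. Write $\psi=\psi(\epsilon)$, $\hat\psi=\hat\psi(\epsilon)$ and $\mu=\hat\lambda_1-\lambda_1$. Since $\hat\epsilon_*\ge\epsilon_*-\epsilon>\vartheta\epsilon$, Lemma 4.2 applies to the perturbed problem with radius $\vartheta\epsilon$. Part (ii) gives

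$$\epsilon\|\hat F^T\hat e\|\le\frac4\vartheta,\qquad\epsilon\|\hat t\|\,\|\hat G\hat e\|\le\frac2\vartheta,\qquad\hat\psi\,\|\hat G\hat e\|\le\frac8{\vartheta^2}. \tag{4.5}$$

Part (i) and Lemma 3.2 give $\vartheta\epsilon\|\hat t\|/2\le2\psi(\epsilon)+2\psi(3\epsilon/2)\le6.5\psi$. The same argument works with the two problems exchanged and with radius $\epsilon$. Thus

$$\epsilon\|\hat t\|\le13\psi/\vartheta,\qquad\epsilon\|t\|\le13\hat\psi,\qquad|\mu|\le2\min\{\psi,\hat\psi\}. \tag{4.6}$$

Lemma 3.1 with the two problems exchanged reads

$$z=(\hat z^Tz)\hat z+\hat FEz+\hat G(E^Tt-\mu z).$$

Multiply by $\hat e^T$ and put $\zeta=\hat e^Tz=\hat\rho/\rho$. This gives

$$\zeta\le5/\vartheta+\min\{3\psi,15\hat\psi\}\,\|\hat G\hat e\|.$$

By (4.5) and (4.6), $\zeta\le125/\vartheta^2$ and $\zeta\epsilon\|\hat t\|\le71\psi/\vartheta^2$. Finally, (3.2) gives

$$\Delta x=\hat\rho B\hat z=\rho B\big(-\zeta FE\hat z+\zeta G(\mu\hat z-E^T\hat t)\big).$$

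Here $\zeta\|E\hat z\|\le125\epsilon/\vartheta^2$ and $\zeta\|\mu\hat z-E^T\hat t\|\le321\psi/\vartheta^2$. Since $125^2+321^2<350^2$, estimate (3.4) completes the proof. ∎

We next determine what the normwise condition number alone can guarantee. For $W=I$ and $x\ne0$, let

$$\kappa_{\rm n}=\kappa_1(I)\,\|\widetilde L\|_F/\|x\|.$$

This is the relative condition number of [12] with $\alpha=\beta=1$.

**Theorem 4.5.** *Let (1.1) be generic, with $p\ge1$, $x\ne0$ and $W=I$. If $\|E\|_F\le\epsilon_{\rm r}\|\widetilde L\|_F$ and $\kappa_{\rm n}^2\epsilon_{\rm r}\le1/5$, then the perturbed problem is generic and*

$$\frac{\|\Delta x\|}{\|x\|}\le(1+21\kappa_{\rm n}^2\epsilon_{\rm r})\Big(\kappa_{\rm n}\epsilon_{\rm r}+\tfrac12\kappa_{\rm n}^4\epsilon_{\rm r}^2\Big).$$

*Proof.* Put $k_1=\kappa_1(I)/\rho$ and $K=k_1\|\widetilde L\|_F\le\kappa_{\rm n}$. The last $q$ columns of $F$ are $G\widetilde A^T$, and $G\widetilde A^T\widetilde AG\succeq\lambda_2G^2$. Hence $\lambda_2\|BG\|^2\le k_1^2$. Also $\|\widetilde C^\dagger\|\le\|F\|\le k_1$.

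We have $S=Y_1^T(I-\widetilde AG\widetilde A^T)Y_1-\lambda_1Y_0^TY_0$. Each eigenvalue of $I-\widetilde AG\widetilde A^T$ is $1$ or $-\lambda_1/(\lambda_i-\lambda_1)$ with $i\ge2$. Its modulus is at most $\lambda_2\|G\|$, and $\lambda_2\|G\|\ge1$. Therefore

$$\|S\|\le\lambda_2\|G\|\big(1+(\|\widetilde A\|^2+\lambda_1)\|\widetilde C^\dagger\|^2\big).$$

Since $\dim\ker\widetilde C\ge2$, the number $\lambda_1$ is at most the square of the second largest singular value of $\widetilde A$. So $\|\widetilde A\|^2+\lambda_1\le\|\widetilde A\|_F^2$. Together with $1\le\|\widetilde C\|_F\|\widetilde C^\dagger\|$, this gives $\|S\|\le\lambda_2\|G\|K^2$. As $\|G\|\le\|BG\|$, we get $\|BG\|\|S\|\le k_1^2K^2$, and also $K\ge1$.

With $\epsilon=\epsilon_{\rm r}\|\widetilde L\|_F$ it follows that

$$\chi\epsilon\le K^2\epsilon_{\rm r},\qquad\kappa_2(I)\epsilon^2/\|x\|\le\tfrac12\kappa_{\rm n}K^3\epsilon_{\rm r}^2.$$

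Now apply Theorem 3.4 and (3.3). ∎

**Remark 3.** The estimate $\kappa_{\rm n}\epsilon_{\rm r}$ is thus reliable up to an absolute constant when $\epsilon_{\rm r}\le\kappa_{\rm n}^{-3}/5$. Example 6.1 shows that the order $\kappa_{\rm n}^{-3}$ is optimal. It also shows that the radius of order $\kappa_{\rm n}^{-2}$ and the term $\frac12\kappa_{\rm n}^4\epsilon_{\rm r}^2$, including its constant, are optimal. For exact constraints, $W=\operatorname{diag}(0_p,I_q)$, the same proof gives $\|S\|\le\lambda_2\|G\|$ and hence $\chi=\kappa_1(I)/\rho$. The higher powers of $\kappa_{\rm n}$ are therefore caused by the perturbation of the constraints.

## 5 The multidimensional TLSE problem

Let $k\ge1$, let the problem be separated, and fix $\nu=(\lambda_k+\lambda_{k+1})/2$. Define

$$\chi_1=\|F_\nu\|,\quad\chi_2=\sqrt{\|G_\nu\|\|S_\nu\|},\quad\chi_0=\max\{\chi_1,\chi_2\},\quad\Phi_0(\epsilon)=\chi_1\epsilon+\chi_2^2\epsilon^2.$$

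As before, $W\ne0$ implies $\chi_0>0$. Let $\epsilon_{\rm sep}$ be the infimum of $\|E\|_F$ over all $E$ for which $\widetilde L+WE$ is not separated. Put $\Pi=ZZ^T$, and let $\Theta$ contain the canonical angles between the ranges of $Z$ and $\hat Z$. For $\epsilon<\epsilon_{\rm sep}$, let $\omega_0(\epsilon)$ be the maximum of $\|\sin\Theta\|_F=\|\hat\Pi-\Pi\|_F/\sqrt2$ over $\|E\|_F\le\epsilon$.

**Theorem 5.1.** *Let the problem be separated, and put $\eta=2\chi_0\epsilon$.*

*(i) We have $1/(2\chi_0)\le\epsilon_{\rm sep}\le3/\chi_0$.*

*(ii) If $\eta<1$, then $\omega_0(\epsilon)\le\Phi_0(\epsilon)/(1-\eta)$. If $\eta\le1/20$, then also $\omega_0(\epsilon)\ge\Phi_0(\epsilon)/15$.*

*(iii) Let the problem be generic, with solution $X$ and $\rho=(1+\|X\|^2)^{1/2}$. Then $1/(4\rho\chi_0)\le\epsilon_*\le3/\chi_0$. If $\rho\eta\le1/20$, then*

$$\frac{\Phi_0(\epsilon)}{15}\le\max_{\|E\|_F\le\epsilon}\|\Delta X\|_F\le1.1\,\rho^2\,\Phi_0(\epsilon).$$

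*Proof.* (i) The upper bound follows from Lemma 4.1(ii). For the lower bound, let $\|E\|_F\le\epsilon$ and $\eta<1$. Consider the series

$$\widehat{\mathcal R}_\nu=\sum_{j\ge0}(-\mathcal R_\nu\mathcal E)^j\mathcal R_\nu,\qquad\mathcal E=\begin{bmatrix}0&E\\E^T&0\end{bmatrix}. \tag{5.1}$$

Congruence by $\operatorname{diag}(\zeta^{-1}I,\zeta I)$ with $\zeta^2=\chi_0/\|G_\nu\|$ leaves $\mathcal E$ unchanged, and it makes every block of $\mathcal R_\nu$ at most $\chi_0$ in norm. Each block of the $j$th term is a sum of $2^j$ products. So the series converges. After the scaling is undone, the $F$ block of the $j$th term has norm at most $\chi_0\eta^j$, and its $G$ block has norm at most $\|G_\nu\|\eta^j$.

The same scaling shows that $I+\mathcal R_\nu\mathcal E$ is nonsingular. Hence $\widehat{\mathcal M}(\nu)$ is nonsingular on the whole ball, and (5.1) is valid. The constraints therefore keep full row rank, and no eigenvalue crosses $\nu$. This proves (i).

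(ii) We first bound the derivative of $\Pi$ in the direction $WE$ at any problem with $\lambda_k<\nu<\lambda_{k+1}$. Choose a smooth orthonormal basis $Z$ that consists of eigenvectors at this point. With $T=Y_1^T\widetilde AZ$ and $\Lambda=Z^T\widetilde A^T\widetilde AZ$, we have $\widetilde LZ=JT$ and $\widetilde L^TT=Z\Lambda$. Differentiating column $j\le k$ gives

$$\mathcal M(\lambda_j)[\dot t_j;\dot z_j]=[-WEz_j;\ Z\dot\Lambda e_j-E^TW^Tt_j].$$

Put $H=F_\nu E$. By Lemma 2.1, the vectors $\dot z_j$ and $-Hz_j$ have the same component orthogonal to $\ker\widetilde C$. For $i>k$ the lemma gives

$$z_i^T\dot z_j=-\frac{\lambda_i-\nu}{\lambda_i-\lambda_j}\,z_i^THz_j+\frac{\nu-\lambda_j}{\lambda_i-\lambda_j}\,z_j^THz_i.$$

The two fractions are positive and sum to $1$, so $(z_i^T\dot z_j)^2\le(z_i^THz_j)^2+(z_j^THz_i)^2$. Summing gives

$$\|\dot\Pi\|_F/\sqrt2=\|(I-\Pi)\dot Z\|_F\le\|F_\nu E\|_F.$$

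Integrate this along $\sigma E$ for $0\le\sigma\le1$, using $\|\hat F_\nu\|\le\chi_1+\chi_0\sigma\eta/(1-\eta)$. We obtain

$$\omega_0(\epsilon)\le\chi_1\epsilon+\frac{\chi_0^2\epsilon^2}{1-\eta}\le\frac{\Phi_0(\epsilon)}{1-\eta}.$$

For the lower bound, note that $\hat G_\nu$ commutes with $\hat\Pi$. Hence

$$\|(I-\Pi)\hat G_\nu\Pi\|\le2\|\hat G_\nu\|\,\|\sin\Theta\|\le\frac{2\|G_\nu\|\,\omega_0(\epsilon)}{1-\eta}. \tag{5.2}$$

The odd and even parts of this block, as functions of $E$, obey the same bound, and so do their transposes. The block vanishes at $E=0$.

The linear term of $\hat G_\nu$ in (5.1) is $G_1=-F_\nu EG_\nu-G_\nu E^TF_\nu^T$. Choose a unit vector $u$ with $\|F_\nu u\|=\chi_1$. Then

$$\begin{aligned}(I-\Pi)G_1z_k&=\epsilon\|G_\nu\|(I-\Pi)F_\nu u&&\text{for }E=\epsilon uz_k^T,\\ \Pi G_1z_{k+1}&=-\epsilon\|G_\nu\|\,\Pi F_\nu u&&\text{for }E=\epsilon uz_{k+1}^T.\end{aligned}$$

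One of these two vectors has norm at least $\|G_\nu\|\chi_1\epsilon/\sqrt2$.

The quadratic term $G_2$ is $-G_\nu E^TS_\nu EG_\nu$ plus three products, each of norm at most $\|G_\nu\|\chi_1^2\epsilon^2$. Take $E=\epsilon u(z_k+z_{k+1})^T/\sqrt2$, where $u$ is now a dominant unit eigenvector of $S_\nu$. Then

$$|z_{k+1}^TG_2z_k|\ge\|G_\nu\|\big(\tfrac12\chi_2^2-3\chi_1^2\big)\epsilon^2.$$

Apply (5.2) to the odd and even parts, bound their tails by (5.1), and add:

$$\frac{4\omega_0(\epsilon)}{1-\eta}\ge\frac{\chi_1\epsilon}{\sqrt2}+\frac{\chi_2^2\epsilon^2}2-3\chi_1^2\epsilon^2-\frac{\eta^3}{1-\eta}.$$

For $\eta\le1/20$ we have $\chi_1\epsilon\le1/40$ and $\eta^2\le4\Phi_0(\epsilon)$. The right side is then at least $(\frac12-\frac4{19})\Phi_0(\epsilon)$, and $\omega_0(\epsilon)\ge\Phi_0(\epsilon)/15$ follows.

(iii) The smallest singular value of $\Pi[0;I_k]$ is $1/\rho$. It changes by at most $\|\hat\Pi-\Pi\|\le\omega_0(\epsilon)$. Thus $\rho\omega_0(\epsilon)<1$ implies genericity and $\hat\rho\le\rho/(1-\rho\omega_0(\epsilon))$. For $\epsilon=1/(4\rho\chi_0)$, part (ii) gives $\rho\omega_0(\epsilon)\le5/8$. Together with $\epsilon_*\le\epsilon_{\rm sep}$, this proves the bounds on $\epsilon_*$.

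The matrix $(I+XX^T)^{-1/2}\Delta X(I+\hat X^T\hat X)^{-1/2}$ has the same nonzero singular values as $\sin\Theta$. Hence

$$\|\sin\Theta\|_F\le\|\Delta X\|_F\le\rho\hat\rho\,\|\sin\Theta\|_F.$$

If $\rho\eta\le1/20$, then $\rho\omega_0(\epsilon)\le0.027$, and the error bounds follow from (ii). ∎

## 6 Examples

Both examples have $k=1$ and $W=I$. All values are obtained analytically.

**Example 6.1.** For $0<\delta<1$, let

$$\widetilde C=[\delta\ \ 0\ \ 0\ \ 0],\qquad\widetilde A=\begin{bmatrix}1&0&0&0\\0&\delta&0&0\\0&0&\delta&\sqrt\delta\\0&0&0&0\end{bmatrix}.$$

Then $x=\delta^{-1/2}e_3$ and $t=0$, and the eigenvalues are $0$, $\delta^2$ and $\delta^2\rho^2$. The definitions in Section 3 give

$$BF=\delta^{-1}[e_1\ \ 0\ \ e_2\ \ e_3\ \ 0],\qquad\|BG\|=\delta^{-2},\qquad\|S\|=1+\delta^{-2}.$$

As $\delta\to0$, both $\|\widetilde L\|_F$ and $\rho/\|x\|$ tend to $1$. Therefore

$$\kappa_{\rm n}\sim\delta^{-1},\qquad\chi\sim\kappa_{\rm n}^2,\qquad\kappa_2(I)/\|x\|\sim\tfrac12\kappa_{\rm n}^4.$$

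By Theorem 4.3, the distance to nongenericity is of order $\kappa_{\rm n}^{-2}$. Now let $\kappa_{\rm n}^2\epsilon_{\rm r}\to0$ and $\kappa_{\rm n}^3\epsilon_{\rm r}\to\infty$. By Theorem 3.4 and (3.3), the worst relative error is asymptotic to $\frac12\kappa_{\rm n}^4\epsilon_{\rm r}^2$. Its ratio to the first order estimate tends to infinity, although $\epsilon/\epsilon_*\to0$.

The effect occurs at the level of rounding errors. For $\delta=10^{-7}$ and $\epsilon_{\rm r}=10^{-16}$, the first order estimate is about $10^{-9}$. Theorem 3.4 places the worst relative error between $3.9\times10^{-5}$ and $6.1\times10^{-5}$.

**Example 6.2.** The condition number can also miss a nearby nongeneric problem when $\widetilde A\widetilde C^\dagger=0$. Take

$$\widetilde C=[1\ \ 0\ \ 0],\qquad\widetilde A=\operatorname{diag}(0,\sigma+1,\sigma),\qquad\sigma\ge3.$$

Then $x=0$ and $\kappa_1(I)=1$ for every $\sigma$. The term $\lambda_1Y_0^TY_0$ makes $\|S\|=\sigma^2$, and so $\chi=\sigma/\sqrt{2\sigma+1}\to\infty$. Theorem 4.3 predicts a nongeneric problem at a distance of order $1/\chi$. Indeed, replacing $\widetilde C$ by $[1\ \ \chi^{-1}\ \ 0]$ makes both eigenvalues equal to $\sigma^2$.

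## 7 Conclusion and future work

For a generic TLSE problem with one right-hand side and row-weighted Frobenius perturbations, the coefficients $\kappa_1$ and $\kappa_2$ determine the distance to nongenericity up to absolute constants. They also determine the worst-case error of every linear function of the solution, up to factors that depend only on $\epsilon/\epsilon_*$. Both are available from the QR-SVD method without Kronecker products. The second coefficient cannot be omitted when the constraints are perturbed.

Several questions remain open. We have not optimized the absolute constants, and we do not know whether the exponent $2$ in Theorem 4.4 can be lowered. For several right-hand sides, the subspace estimates have absolute constants, but those for $X$ and $\epsilon_*$ leave gaps of order $\rho^2$ and $\rho$. It would also be useful to have two-sided finite bounds for componentwise perturbations, and bounds that are uniform in separate weights on $L$ and $h$.
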